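\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\title{K2P Revisited: A Short Proof\\of the Agreement Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompts can be chosen without labels by comparing a student's answers
with a teacher's, but the winning prompt's observed agreement is biased
upward. For Knowledge-to-Prompt (K2P), \citet{k2p} bound the expected
agreement deficit of the deployed prompt by an optimization term, a
search-optimism term, and $\sqrt{\log K/(2n_v)}$, for $K$ candidates and
$n_v$ reserved questions. Their proof uses Hoeffding's lemma and a maximal
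inequality. We give a short, self-contained proof with the same hypotheses
and constants. It follows two numbers, the expected observed score and the
expected population score of the winner, and compares them through one
product with mean one. The only tools are the concavity of the logarithm
and $x(1-x)\le1/4$. The product is classical in PAC-Bayesian theory, and
our contribution is the resulting proof. The same calculation gives a
sharper bound at high agreement and covers grouped questions.
\end{abstract}

\section{Introduction}

A teacher model can pass reasoning procedures to a frozen student through
a reusable prompt. K2P \citep{k2p} builds such a prompt without
ground-truth answers. It scores candidates by teacher--student agreement,
refines one of them on search questions, and keeps the evaluated
candidates in an archive. Reserved questions then decide which archived
prompt is deployed.

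The main theorem of \citet{k2p} bounds the expected distance between this
prompt's population agreement and the best value over all admissible
prompts. Two of its three terms follow quickly from the definitions. The
work lies in the third, the cost of choosing on finite reserved data.
The original proof compares the winner with the best archived prompt and
bounds the largest estimation error in the archive. For this it cites
Hoeffding's lemma, applies a log-sum-exp inequality, and minimizes over
an auxiliary parameter.

We work directly with the winner. Let $a$ be its expected reserved score
and $b$ its expected population agreement. The search assumptions bound
$a$ from below. To bound $a-b$, we attach to each prompt a product whose
mean is exactly one. The winner's product has mean at most $K$, and taking
logarithms gives the required bound. Our contributions are:

\begin{enumerate}
\item \textbf{A short proof of the full theorem.}
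We prove Theorem~1 of \citet{k2p} under its original assumptions, citing
no concentration inequality, maximal inequality, or information-theoretic
lemma (Appendix~\ref{app:main}).
\item \textbf{Two consequences of the same calculation.}
A different estimate of one integrand improves the selection term when
agreement is high. Using one factor per group recovers the original
extension to shared tables or backgrounds. The main proof needs neither
result.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Selection from a finite archive.}
The theorem and the construction it describes are due to \citet{k2p}.
Their selection step follows the standard argument for sub-Gaussian maxima
\citep[Section~2.5]{blm}, based on the lemma of \citet{hoeffding}.
\citet{russozou} and \citet{xuraginsky} bound selection bias more
generally through mutual information. We keep the refinement recursion
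and search-optimism step of \citet{k2p}, in condensed form, and replace
the selection argument.

\textbf{Bounds between two expected scores.}
The closest earlier technique is PAC-Bayesian. Our product is a
reparametrization of the normalized exponential of
\citet[Lemma~1.1.1]{catoni}; see also \citet[Appendix~A]{mcallester}.
\citet{hd} and \citet{hg} use it to bound the binary relative entropy
between expected training and population losses. They exploit the fact
that, for bounds in expectation, its parameter may depend on those two
expectations. We borrow this idea. Our bound on $a-b$ also follows from
their results and Pinsker's inequality, so the bound itself is not new.
For a finite archive, we obtain it without their variational and duality
arguments.

\textbf{Affine products and Pinsker's inequality.}
Products of affine factors with mean one are the wealth processes used
in estimation by betting \citep{wsr}. Our closing integral estimate is
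the usual calculus proof of the binary Pinsker inequality
\citep[Lemma~11.6.1]{ct}. We write out both steps. All citations in this
section give credit, and none is needed to check the proofs.

\section{Problem Setup}
\label{sec:setup}

Fix the teacher, the student, their decoding policies, and a nonempty set
$\Pi$ of admissible prompts. Prompts are token strings, so $\Pi$ is
countable. On one question, a prompt scores $1$ if both models return the
same valid final answer, and $0$ otherwise. Its expected score on a fresh
question is the population agreement $\widetilde J(p)$. Put
$\widetilde J_\Pi^*=\sup_{p\in\Pi}\widetilde J(p)$.

\textbf{Search and refinement.}
Search scores $\widehat J_s(p)\in[0,1]$ are defined on one probability
space for all $p\in\Pi$, whether or not $p$ is queried. The archive starts
with $M\ge1$ prompts, and the one with the highest search score is the
first parent $p_0$. Each of $R\ge0$ slots may add one admissible, fully
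evaluated revision to the archive. The revision in slot $t$ becomes the
parent $p_t$ if its search score exceeds that of $p_{t-1}$. In all other
cases, including failed or skipped slots, $p_t=p_{t-1}$. The final archive
$\mathcal C$ therefore contains $p_R$.

\textbf{Reserved selection.}
There are $n_v\ge1$ reserved observations, each consisting of a question
and its evaluation randomness. Observation $i$ determines a score
$X_i(p)\in\{0,1\}$ for each prompt $p$. The deployed prompt is
\begin{equation}
p_S^*\in\underset{p\in\mathcal C}{\arg\max}\;\widehat J_v(p),
\qquad
\widehat J_v(p)=\frac1{n_v}\sum_{i=1}^{n_v}X_i(p),
\label{eq:selection}
\end{equation}
with ties resolved by a fixed rule. Scores of different prompts on one
observation may depend on each other in any way.

\section{Theoretical Analysis}
\label{sec:theory}

Expectations cover all randomness in a run, and logarithms are natural.

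\paragraph{Progress during refinement.}
The parent's search deficit and the gain in slot $t$ are
\[
d_t=\sup_{p\in\Pi}\widehat J_s(p)-\widehat J_s(p_t),
\qquad
G_t=\widehat J_s(p_t)-\widehat J_s(p_{t-1})\ge0.
\]
The progress condition asks for deterministic $\kappa\in(0,1]$ and
$\varepsilon_t\ge0$ such that
\begin{equation}
\E[G_t]\ge\kappa\,\E[d_{t-1}]-\varepsilon_t,
\qquad t=1,\ldots,R.
\label{eq:progress}
\end{equation}
With $D_0=\E[d_0]$, $(1-\kappa)^0=1$, and $[x]_+=\max\{x,0\}$, put
\[
B_R=\min\Bigl\{D_0,\;(1-\kappa)^RD_0+
\sum_{t=1}^R(1-\kappa)^{R-t}\varepsilon_t\Bigr\},
\qquad
\Gamma_s=\Bigl[\E\{\widehat J_s(p_R)-\widetilde J(p_R)\}\Bigr]_+.
\]

\begin{theorem}[Agreement guarantee of Zhang et al.]
\label{thm:main}
Assume Equation~\eqref{eq:progress} and the following conditions.
\begin{enumerate}
\item[(i)] Initial construction and final selection finish almost surely,
$\mathcal C\subseteq\Pi$, and $|\mathcal C|\le K$ for a deterministic $K$
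with $1\le K\le M+R$.
\item[(ii)] $\E[\widehat J_s(p)]=\widetilde J(p)$ for each fixed $p\in\Pi$.
\item[(iii)] The reserved observations are independent of one another and
of the construction, and $\E[X_i(p)]=\widetilde J(p)$ for each $i$ and each
fixed $p\in\Pi$.
\end{enumerate}
Then
\begin{equation}
\E[\widetilde J_\Pi^*-\widetilde J(p_S^*)]
\le Q_R:=B_R+\Gamma_s+\sqrt{\frac{\log K}{2n_v}}.
\label{eq:main}
\end{equation}
\end{theorem}

The winner scores at least as well as the final parent on reserved data.
Its expected reserved score is therefore at least
$\widetilde J_\Pi^*-B_R-\Gamma_s$. A product with mean one shows that this
score overstates its expected population agreement by at most the last
term of $Q_R$. Appendix~\ref{app:main} contains the complete proof.

\paragraph{Selection at high agreement.}
Binary scores fluctuate less when their means are near one. The proof
retains this information until its last inequality, and so also gives a
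fast-rate bound of the kind familiar from \citet{catoni} and
\citet{mcallester}.

\begin{corollary}[A sharper selection term]
\label{cor:fast}
Under the assumptions of Theorem~\ref{thm:main}, let $L=(\log K)/n_v$ and
$\eta=1-\widetilde J_\Pi^*+B_R+\Gamma_s$. Then
\[
\E[\widetilde J_\Pi^*-\widetilde J(p_S^*)]
\le B_R+\Gamma_s+\sqrt{2\eta L}+2L.
\]
\end{corollary}

For $K>1$, this improves on Equation~\eqref{eq:main} whenever
$\sqrt\eta+\sqrt{2L}<1/2$.

\paragraph{Dependence within groups.}
Questions that share a table or background need not be independent.
\citet{k2p} handle them with a weighted Hoeffding bound. The product
argument gives the same result.

\begin{proposition}[Grouped reserved questions]
\label{prop:groups}
Let $\widehat J_v(p)=\sum_g\pi_gZ_g(p)$, with finitely many fixed weights
$\pi_g\ge0$ summing to one, where group $g$ determines $Z_g(p)\in[0,1]$.
In place of (iii), assume that the groups are independent of one another
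and of the construction, and that $\E[\widehat J_v(p)]=\widetilde J(p)$ for
each fixed $p$. Then Theorem~\ref{thm:main} holds with $1/n_v$ replaced by
$\sum_g\pi_g^2$.
\end{proposition}

\paragraph{Consequences for accuracy.}
The accuracy corollary of \citet{k2p} uses only Equation~\eqref{eq:main}.
Let $J$ denote accuracy and $J_\Pi^*$ its supremum over $\Pi$. Suppose
$\gamma[J_\Pi^*-J(p)]\le\widetilde J_\Pi^*-\widetilde J(p)+\omega$ on
$\Pi$, for constants $\gamma>0$ and $\omega\ge0$. Setting $p=p_S^*$ and
taking expectations gives $\E[J_\Pi^*-J(p_S^*)]\le(Q_R+\omega)/\gamma$.

\section{Analysis}
\label{sec:analysis}

We compare the proof with the two earlier routes to the selection term.

\textbf{Comparison with the original proof.}
Hoeffding's lemma, which the original proof cites, is replaced by an
identity: an affine function commutes with expectation. The best archived
prompt, the maximum of the centered errors, the minimization over a
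parameter, and the separate case $K=1$ all disappear. What we add is a
one-line integral estimate.

\textbf{Comparison with the PAC-Bayesian route.}
That route combines the Donsker--Varadhan formula, joint convexity of a
comparator function, a conjugacy calculation, and Pinsker's inequality.
Here the variational formula reduces to bounding one term of a sum by the
whole sum. Joint convexity reduces to concavity of the logarithm. Defining
the factors from the two means makes the conjugacy calculation
unnecessary.

\textbf{Extent of the simplification.}
The original proof is already short, and the saving is modest. The binary
Pinsker inequality is dual to Hoeffding's lemma for Bernoulli variables,
so the constant in both proofs comes from $x(1-x)\le1/4$. The difference
is that we use this fact once, on two deterministic numbers, after the
probabilistic work is finished. We claim a simpler arrangement of
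classical ideas, with every step proved, and no new concentration
principle.

\section{Conclusion}

The agreement guarantee for K2P reduces to a comparison between two
expected scores of the deployed prompt. Search and archive retention bound
the first from below, and a product with mean one keeps the second close
to it. This proves the theorem at full strength, covers grouped questions,
and gives a smaller selection term at high agreement.

\appendix

\section{Proofs}

\subsection{Proof of the Agreement Bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $n=n_v$, $a=\E[\widehat J_v(p_S^*)]$, and
$b=\E[\widetilde J(p_S^*)]$.

\textbf{The winner's observed score.}
Since $d_t=d_{t-1}-G_t$, the mean $\E[d_t]$ is at most both $\E[d_{t-1}]$
and $(1-\kappa)\E[d_{t-1}]+\varepsilon_t$. Iterating gives
$\E[d_R]\le B_R$. The parent $p_R$ lies in $\mathcal C$ and is independent
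of the reserved observations, so
$\E[\widetilde J(p_R)]=\E[\widehat J_v(p_R)]\le a$. Hence, for each fixed
$p\in\Pi$,
\begin{equation}
\widetilde J(p)=\E[\widehat J_s(p)]
\le\E[\widehat J_s(p_R)]+B_R\le a+\Gamma_s+B_R.
\tag{A1}\label{eq:search}
\end{equation}
Taking the supremum over $p$, it remains to prove
$a-b\le\sqrt{(\log K)/(2n)}$. We may assume $b<a$.

\textbf{The winner's population score.}
Fix $b<u<w<a$, so that $0<u<w<1$, and put
\[
f(x)=\frac wu\,x+\frac{1-w}{1-u}\,(1-x),
\qquad
W(p)=\prod_{i=1}^n\frac{f(X_i(p))}{f(\widetilde J(p))}.
\]
On $[0,1]$, $f$ is affine, positive, and increasing, with $f(b)<f(u)=1$.
For fixed $p$, the factors of $W(p)$ are independent with mean one, so
$\E[W(p)]=1$. As $\mathcal C$ is independent of the reserved observations,
$\E[W(p_S^*)]\le\E[\sum_{p\in\mathcal C}W(p)]=\E|\mathcal C|\le K$.
Concavity of the logarithm now gives $\E\log W(p_S^*)\le\log K$, and also
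$\E\log f(\widetilde J(p_S^*))\le\log f(b)<0$. The scores $X_i(p_S^*)$ are
binary and their average has mean $a$. Therefore
\begin{equation}
\begin{aligned}
\frac{\log K}{n}
&\ge\frac1n\sum_{i=1}^n\E\log f(X_i(p_S^*))
=a\log\frac wu+(1-a)\log\frac{1-w}{1-u}\\
&=\int_u^w\frac{a-x}{x(1-x)}\,dx
\ge4\int_u^w(w-x)\,dx=2(w-u)^2.
\end{aligned}
\tag{A2}\label{eq:chain}
\end{equation}
Let $u\downarrow b$ and $w\uparrow a$.
\end{proof}

\subsection{High Agreement and Grouped Questions}
\label{app:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Let $\delta=a-b$. By Equation~\eqref{eq:search}, the expected deficit is at
most $B_R+\Gamma_s+\delta$, and $1-a\le\eta$. We may assume $\delta>0$.
On $[u,w]$ we have $x(1-x)\le1-b\le\eta+\delta$. Using this in place of
$x(1-x)\le1/4$ in Equation~\eqref{eq:chain}, and taking the same limits,
gives $\delta^2\le2L(\eta+\delta)$. Thus
$\delta\le L+\sqrt{L^2+2\eta L}\le2L+\sqrt{2\eta L}$.
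\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:groups}]
Equation~\eqref{eq:search} is unchanged. Put $\mu_g(p)=\E[Z_g(p)]$ for
fixed $p$, and let $a_g=\E[Z_g(p_S^*)]$ and $b_g=\E[\mu_g(p_S^*)]$. Then
$a-b=\sum_g\pi_g(a_g-b_g)$. For each $g$ in $I=\{g:b_g<a_g\}$, fix
$b_g<u_g<w_g<a_g$ and define $f_g$ from $u_g,w_g$ as above. The product
\[
W(p)=\prod_{g\in I}\frac{f_g(Z_g(p))}{f_g(\mu_g(p))}
\]
has mean one for fixed $p$. As before, $\E\log W(p_S^*)\le\log K$ and
$\E\log f_g(\mu_g(p_S^*))<0$. For $z\in[0,1]$, concavity gives
$\log f_g(z)\ge z\log f_g(1)+(1-z)\log f_g(0)$. The integral estimate in
Equation~\eqref{eq:chain}, applied to each group, then yields
\[
\log K\ge\sum_{g\in I}\E\log f_g(Z_g(p_S^*))
\ge2\sum_{g\in I}(w_g-u_g)^2.
\]
Let $u_g\downarrow b_g$ and $w_g\uparrow a_g$. By Cauchy--Schwarz,
\[
a-b\le\sum_{g\in I}\pi_g(a_g-b_g)
\le\sqrt{\frac{\log K}{2}\sum_g\pi_g^2}.\qedhere
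\]
\end{proof}

\end{document}
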